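\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\oa}{\overline{\alpha}}

\title{Explaining the Slow Closure of the Modality Gap\\ through Energy Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Contrastive models such as CLIP embed images and text in one space, yet the two modalities tend to stay apart. Yaras, Chen, Wang, and Qu explained this \emph{modality gap} by showing that, for parallel embeddings with a positive margin and a learned temperature, gradient flow leaves a gap of size $\Omega(1/\log(t)^2)$ at time $t$. Their proof rests on an extremal inequality for the softmax gradient and two successive comparisons of differential equations. In this work, we give a short proof that needs none of these. We use the classical fact that a gradient flow whose nonnegative loss is below $1/t$ moves a distance of at most one in time $t$. This keeps the inverse temperature at $O(\log t)$, and a conserved quantity turns that bound into the theorem. The resulting estimate is explicit, holds at all times, and does not require the original hypothesis of a large initial inverse temperature.

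\medskip
\noindent\textbf{Keywords:} Modality Gap, Contrastive Learning, Gradient Flow, Energy Dissipation
\end{abstract}

\section{Introduction}

Contrastive Language--Image Pre-training (CLIP) \citep{radford} trains an image encoder and a text encoder so that each image is more similar to its own caption than to any other. The similarities are multiplied by an inverse temperature, which is learned along with the encoders. One might expect training to merge the two sets of embeddings. Instead, they remain separated by a \emph{modality gap} \citep{liang}, in a direction that is nearly orthogonal to both sets \citep{zhang}.

\paragraph{Prior arts \& limitations.} \citet{yaras} gave a quantitative account of why the gap persists. Their main theorem (Theorem~3.2 there\footnote{All numbering for that paper follows arXiv:2412.07909. Its Theorem~3.3, on random initialization, is an independent result that we do not treat.}) states that under gradient flow the gap is $\Omega(1/\log(t)^2)$. To our knowledge, their proof is the only one in the literature. It bounds the instantaneous speed at which the gap closes. This involves finding the worst case of the softmax gradient under a margin constraint, and then reducing a nonlinear differential inequality to one that can be integrated. The first step also costs a hypothesis on the initial temperature. Further background is collected in Appendix~\ref{app:work}.

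\paragraph{Understanding slow closure through the loss.} We estimate the value of the loss instead of its gradient. The theorem then follows from two facts about the inverse temperature $\beta$.
\begin{itemize}[leftmargin=*]
\item \textbf{The gap closes only if $\beta$ grows.} The offset between the modalities is proportional to $1/\beta^2$, up to a bounded factor. This relation is due to \citet[Lemma~3.1]{yaras}, and we reprove it in one line.
\item \textbf{A small loss keeps $\beta$ from growing.} Fix a time horizon $t$. Once $\beta$ reaches a suitable multiple of $\log t$, the loss is below $1/t$. Dissipating so little loss can move $\log\beta$ by at most one before time $t$. This is the energy method for slow motion of \citet{bronsard}, applied to the temperature.
\end{itemize}

\paragraph{Summary of our contributions.} Combining these facts gives the following.
\begin{itemize}[leftmargin=*]
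\item \textbf{A simpler proof.} The complete argument, in Appendix~\ref{app:proofs}, uses the chain rule, the Cauchy--Schwarz inequality, and $\log(1+x)\le x$. It never computes the gradient of the cross-entropy, introduces no auxiliary differential equation, and relies on no cited result.
\item \textbf{Fewer hypotheses.} The theorem holds for every initial temperature, with an explicit bound for all $t\ge0$.
\end{itemize}

\section{Problem Setup}\label{sec:setup}

We work in the model of \citet{yaras}. There are $n\ge2$ training pairs. Two encoders with parameters $\vtheta$ and $\vphi$ map them to matrices $\mH_X,\mH_Y\in\R^{n\times d}$ with rows of unit norm, and $\mZ=\mH_X\mH_Y^\top$ is the matrix of similarities.

\paragraph{Contrastive loss.} The symmetric cross-entropy loss of a logit matrix $\mM\in\R^{n\times n}$ averages the cross-entropies of its rows and columns, with the diagonal entries as targets. Written in terms of differences of logits, it is
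\begin{equation}\label{eq:ell}
\ell(\mM)=\frac1{2n}\sum_{i=1}^n\bigg[\log\Big(1+\sum_{j\ne i}e^{-(\mM_{i,i}-\mM_{i,j})}\Big)+\log\Big(1+\sum_{j\ne i}e^{-(\mM_{i,i}-\mM_{j,i})}\Big)\bigg]\ \ge\ 0 .
\end{equation}

\paragraph{Parallel embeddings.} An offset $\gamma\in[-1,1]$ places the modalities in two parallel hyperplanes:
\[
\tilde{\mH}_X=\begin{bmatrix}\sqrt{1-\gamma^2}\,\mH_X&\gamma\bm 1_n\end{bmatrix},\qquad
\tilde{\mH}_Y=\begin{bmatrix}\sqrt{1-\gamma^2}\,\mH_Y&-\gamma\bm 1_n\end{bmatrix}.
\]
The inverse temperature is $\beta=e^\nu$, where $\nu$ is learned. Since $\ell$ is unchanged when a constant is added to all logits, the training loss is
\begin{equation}\label{eq:loss}
L(\vtheta,\vphi,\nu,\gamma):=\ell\big(\beta\tilde{\mH}_X\tilde{\mH}_Y^\top\big)=\ell(a\mZ),\qquad a:=\beta(1-\gamma^2).
\end{equation}

\paragraph{Gradient flow dynamics.} With dots denoting time derivatives, we consider any solution on $[0,\infty)$ of
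\begin{equation}\label{eq:flow}
(\dot{\vtheta},\dot{\vphi},\dot\nu,\dot\gamma)=-\nabla L(\vtheta,\vphi,\nu,\gamma).
\end{equation}
As this equation presupposes, $\mH_X$ and $\mH_Y$ are differentiable in the parameters along the trajectory. The encoders are otherwise arbitrary. We write $L(t)$ for the loss at time $t$, and $\beta_0,\gamma_0$ for the initial values of $\beta,\gamma$.

\paragraph{Modality gap and margin.} The \emph{modality gap} $\Delta$ is the Euclidean distance between the mean row of $\tilde{\mH}_X$ and the mean row of $\tilde{\mH}_Y$. The last coordinates of these means are $\gamma$ and $-\gamma$, so $\Delta\ge2|\gamma|$. The \emph{margin} is the least amount by which a diagonal entry of $\mZ$ exceeds another entry in its row or column:
\[
\alpha(\mZ):=\min_{i\ne j}\ \min\{\mZ_{i,i}-\mZ_{i,j},\ \mZ_{i,i}-\mZ_{j,i}\}.
\]

\section{Explaining the Slow Closure}\label{sec:main}

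We first state the results, and then compare the argument with the original one.

\subsection{A Small Loss Stabilizes the Temperature and the Gap}

The following lemma records two properties of the flow. Neither requires a margin.

\begin{lemma}\label{lem:main}
Along any solution of \eqref{eq:flow}:
\begin{enumerate}[label=(\alph*)]
\item the quantity $\gamma\beta^2e^{-\gamma^2/2}$ is constant;
\item $\beta(t)\le\beta(s)\exp\big(\sqrt{tL(s)}\big)$ whenever $0\le s\le t$.
\end{enumerate}
\end{lemma}

We prove it in Appendix~\ref{app:lem}. Part (a) reduces a lower bound on the gap to an upper bound on $\beta$, and part (b) supplies such a bound as soon as the loss is small.

\begin{theorem}\label{thm:main}
Consider a solution of \eqref{eq:flow} with $0<|\gamma_0|<1$ and any $\beta_0>0$. Suppose that $\alpha(\mZ(t))\ge\oa>0$ for all $t\ge0$, and let $c=\oa(1-\gamma_0^2)$. Then
\begin{equation}\label{eq:main}
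\Delta(t)\ \ge\ \frac{|\gamma_0|}{7}\left(1+\frac{\log(1+nt)}{c\beta_0}\right)^{-2}\qquad\text{for all }t\ge0 .
\end{equation}
In particular, $\Delta(t)=\Omega(1/\log(t)^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:thm} and runs as follows. The margin gives $L\le ne^{-c\beta}$, so the loss is below $1/t$ whenever $\beta$ equals $b=\beta_0+c^{-1}\log(1+nt)$. By part (b), $\beta(t)$ exceeds $b$ by at most a factor of $e$. Part (a) then gives \eqref{eq:main}.

\paragraph{Remarks.} Three comments on the scope of Theorem~\ref{thm:main} are in order.
\begin{itemize}[leftmargin=*]
\item \textbf{The original theorem is included.} \citet{yaras} assume the same margin together with $\beta_0\ge\log(4(n-1))/(\oa(1-\gamma_0^2))$, which already requires $|\gamma_0|<1$. The condition $\gamma_0\ne0$ is implicit there, since their proof divides by $\sqrt{\gamma_0}$, and it cannot be dropped (Appendix~\ref{app:sharp}). As $1/\log(t)^2$ is singular at $t=1$, we read their bound ``for all $t\ge0$'' as $\Delta(t)\ge C/\log(2+t)^2$ for some $C>0$ independent of $t$. This follows from \eqref{eq:main}.
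\item \textbf{Early mismatch is allowed.} Suppose that $\gamma_0\neq0$, that the margin bound holds only for $t\ge t_0$, and that $|\gamma(t_0)|<1$. By Lemma~\ref{lem:main}(a), $\gamma$ never vanishes, so $|\gamma|$ has a positive minimum on $[0,t_0]$. The theorem applies from $t_0$ onward, whatever the temperature at that time, and gives the same rate.
\item \textbf{The rate is sharp.} Appendix~\ref{app:sharp} gives an example with $\Delta(t)=\Theta(1/\log(t)^2)$. It also shows that the shorter argument loses nothing in the leading constant.
\end{itemize}

\subsection{Dissipation Replaces the Analysis of the Softmax Gradient}

The proof of \citet[Appendix~B]{yaras} shares with ours the relation in Lemma~\ref{lem:main}(a), the monotonicity of $|\gamma|$, and the inequality $\Delta\ge2|\gamma|$. Most of its work lies in two further stages, and both disappear.
\begin{itemize}[leftmargin=*]
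\item \textbf{No extremal problem.} The original proof computes $\nabla\ell$ and shows (Lemma~B.1 there) that the contribution of a row or column to $-\partial_a\ell(a\mZ)$ is largest when every competing entry sits exactly at the margin. This is a sign analysis in $n-1$ variables, and it is where the hypothesis on $\beta_0$ is used. The corresponding bound for the loss itself can be read off \eqref{eq:ell} at every temperature.
\item \textbf{No comparison equations.} The original proof next eliminates $\beta$ and compares $\gamma$ with the solution of an auxiliary equation. It then changes variables, absorbs a polynomial factor into an exponential, and compares with a second equation, which it solves. We apply Cauchy--Schwarz once, starting from a time at which $\beta=b$.
\end{itemize}
The saving comes from a hypothesis that the original theorem makes but its proof does not use: the encoders also follow the gradient flow, so their motion cannot raise the loss.

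\section{Conclusion}

We gave a short proof of the $\Omega(1/\log(t)^2)$ lower bound of \citet{yaras} and removed its condition on the initial temperature. The logarithm comes from the exponential tail of the loss, and the square comes from the conserved quantity. Dissipation does not depend on the embeddings being parallel, whereas the conserved quantity does. Finding a substitute for it would be a natural first step toward more general geometries.

\appendix

\section{Related Works}\label{app:work}

\paragraph{Modality Gap.} \citet{liang} identified the gap and linked it to initialization and temperature. The model, the rate, and the coupling between offset and temperature studied here all come from \citet{yaras}. Later work addresses other aspects of the phenomenon. \citet{cai} relate the gap to cross-modal misalignment, and \citet{mager} argue that the contrastive loss creates it at low temperature. \citet{chowers} give conditions under which training yields a gap orthogonal to both modalities. They also observe that correctly matched embeddings can have nearly zero loss and gradient despite a gap, which is the qualitative picture behind our estimate.

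\paragraph{Slow Motion of Gradient Flows.} Lemma~\ref{lem:main}(b) is the standard H\"older estimate in time for gradient flows \citep[see, e.g.,][]{ambrosio}, applied to the coordinate $\nu$. \citet{bronsard} combined dissipation with a small excess energy to prove that phase boundaries move slowly, and \citet{otto} developed a general framework for slow motion. What we add is the observation that this method, started when $\beta$ crosses a level of order $\log t$, proves the theorem of \citet{yaras}.

\paragraph{Learning Dynamics.} Lemma~\ref{lem:main}(a) is an instance of the principle that symmetries of a loss give conservation laws for its gradient flow \citep{kunin,marcotte}. Logarithmic growth of the logit scale under an exponentially tailed loss is familiar from linear classification on separable data \citep{soudry}.

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

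By \eqref{eq:loss}, the loss depends on $\nu$ and $\gamma$ only through $a=e^\nu(1-\gamma^2)$. Let $g:=-\partial_a\,\ell(a\mZ)$, a continuous function of time for which we need no formula. The chain rule gives
\begin{equation}\label{eq:chain}
\dot\nu=\beta(1-\gamma^2)\,g,\qquad \dot\gamma=-2\beta\gamma\,g .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lem}

\begin{proof}
(a) By \eqref{eq:chain},
\[
\frac{d}{dt}\Big(\gamma\,e^{2\nu-\gamma^2/2}\Big)=e^{2\nu-\gamma^2/2}\big((1-\gamma^2)\dot\gamma+2\gamma\dot\nu\big)=0 .
\]
(b) Along the flow, $\dot L=-\|\nabla L\|^2\le-\dot\nu^2$. Since $L\ge0$, we get $\int_s^t\dot\nu^2\le L(s)$. By Cauchy--Schwarz,
\[
\log\frac{\beta(t)}{\beta(s)}=\int_s^t\dot\nu\ \le\ \Big((t-s)\int_s^t\dot\nu^2\Big)^{1/2}\le\sqrt{tL(s)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
For $\mM=a\mZ$, every exponential in \eqref{eq:ell} has the form $e^{-au}$ with $u\ge\oa>0$. Thus $\ell(a\mZ)$ is decreasing in $a$, so $g\ge0$, and $\gamma^2$ is nonincreasing by \eqref{eq:chain}. Hence $a\ge\beta(1-\gamma_0^2)$, each exponential is at most $e^{-c\beta}$, and $\log(1+x)\le x$ yields
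\begin{equation}\label{eq:tail}
L(s)\le n\,e^{-c\beta(s)}\qquad\text{for all }s\ge0 .
\end{equation}

Fix $t\ge0$ and let $b=\beta_0+c^{-1}\log(1+nt)$. We claim that $\beta(t)\le eb$. This is clear if $\beta(t)\le b$. Otherwise, since $\beta_0\le b$, there is a time $s\in[0,t]$ with $\beta(s)=b$. Then \eqref{eq:tail} gives $tL(s)\le nt/(1+nt)\le1$, and the claim follows from Lemma~\ref{lem:main}(b).

Finally, Lemma~\ref{lem:main}(a) gives
\begin{equation}\label{eq:final}
\Delta(t)\ \ge\ 2|\gamma(t)|\ \ge\ 2|\gamma_0|\,e^{-\gamma_0^2/2}\,\frac{\beta_0^2}{\beta(t)^2}\ \ge\ 2e^{-5/2}\,|\gamma_0|\,\frac{\beta_0^2}{b^2}.
\end{equation}
Since $2e^{-5/2}>1/7$, this proves \eqref{eq:main}.
\end{proof}

\section{Sharpness of the Bound}\label{app:sharp}

This appendix supports the remarks in Section~\ref{sec:main}. It is not used in the proof of Theorem~\ref{thm:main}.

\paragraph{The rate and the condition $\gamma_0\ne0$.} Take $d=n$ and encoders that output $\mH_X=\mH_Y=\bm I_n$ for all parameter values. The margin is $1$, and $\Delta=2|\gamma|$. If $\gamma_0=0$, then $\Delta\equiv0$ by Lemma~\ref{lem:main}(a), so no positive lower bound holds. If $0<|\gamma_0|<1$, then $\beta\ge\beta_0$ and $|\gamma|\le|\gamma_0|$ at all times, because $g\ge0$. Here $L=\log(1+(n-1)e^{-a})$, so
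\[
g=\frac{n-1}{e^a+n-1}\ge\frac{e^{-\beta}}2,\qquad
\frac{d}{dt}e^{\beta}=e^\beta\beta^2(1-\gamma^2)\,g\ge\frac{\beta_0^2(1-\gamma_0^2)}2 .
\]
Therefore $\beta(t)\ge\log t-O(1)$, and Lemma~\ref{lem:main}(a) gives $\Delta(t)=O(1/\log(t)^2)$, matching Theorem~\ref{thm:main}.

\paragraph{The leading constant.} Fix $\varepsilon>0$ and use the level $b=\beta_0+(1+\varepsilon)c^{-1}\log(1+nt)$ in Appendix~\ref{app:thm}. Then $tL(s)\le(1+nt)^{-\varepsilon}$, so $\beta(t)\le(1+o(1))\,b$ as $t\to\infty$. Inserting this in the first two inequalities of \eqref{eq:final} and letting $\varepsilon\to0$ gives
\[
\liminf_{t\to\infty}\ \Delta(t)\log(t)^2\ \ge\ 2c_2^2,\qquad
c_2:=\oa\,\beta_0\sqrt{|\gamma_0|}\,(1-\gamma_0^2)\,e^{-\gamma_0^2/4}.
\]
The same $c_2$ appears in \citet[Appendix~B.3]{yaras}. Integrating their last comparison equation gives the smaller constant $2(c_2-1/10)^2$, provided that $c_2>1/10$. (Their final display has $c_2$ in the numerator where the integration yields $(c_2-1/10)^2$.)

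\end{document}
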